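# Limits of Hermitian Semidefinite Relaxations for Two-Community Directed Graph Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how accurately the Hermitian semidefinite program (SDP) of Cucuringu, Dong and Zhang clusters the two-community directed stochastic block model, and how far other weights can improve it. We assume logarithmic degrees, clusters of linear size, and fixed known parameters. We find the exact error exponent and the exact recovery threshold of the SDP for all weights that satisfy a non-degeneracy condition. The likelihood has a Hermitian representation for every angle between the two complex labels. Outside one curve of parameters, some angle gives a statistically optimal SDP if and only if the square roots of three Kullback–Leibler divergences satisfy the strict triangle inequality. The original labels $\{1,i\}$ are optimal if and only if this triangle is right-angled. The inequality always fails when the edge density is uniform. For suitable parameters, the SDP with $k$-means rounding needs eight times the optimal number of edges at every angle, and the factor is unbounded for unequal clusters. The same inequality governs the tightness of the real degree-two relaxation.

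**Keywords:** graph clustering, directed graphs, semidefinite programming, exact recovery, lower bounds, entrywise perturbation analysis.

## 1. Introduction

A common way to design a clustering algorithm is to write down the maximum likelihood estimator (MLE) of a random graph model and relax it to a convex program. In the undirected symmetric two-community block model, this loses nothing to first order. The SDP attains the exact recovery threshold (Hajek et al., 2016; Bandeira, 2018), and below that threshold it attains the optimal error exponent (Fei and Chen, 2019).

For directed graphs, a recent line of work stores edge directions as complex phases in a Hermitian matrix (Cucuringu et al., 2020; Laenen and Sun, 2020). Cucuringu et al. (2024) connected this idea to statistics. They showed that the log-likelihood of the directed stochastic block model (DSBM) is a Hermitian quadratic form in labels from $\{1,i\}$, and derived a spectral algorithm and an SDP from it. Their error bound concerns the spectral algorithm and is of constant order at logarithmic degree. Their SDP performs better in experiments but has no guarantee.

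Limitations of relaxations are known in several undirected models. Gaudio and Prongpaophan (2025) show that the standard SDP can fail when the two communities have different internal densities. Guo et al. (2026) find the tightness boundary and the matrix error exponent of an SDP with logarithmically many communities. Dhara et al. (2022) show that spectral algorithms using a single real matrix can miss the threshold of a censored model under every encoding. For the complex SDP itself, precise analyses concern phase synchronization with Gaussian noise (Zhong and Boumal, 2018; Gao and Zhang, 2021; Zhang, 2025).

To our knowledge, no error exponent or recovery threshold was known for a Hermitian SDP on the DSBM. The difficulty is that the relaxation chooses its own angle between the two clusters, which need not be the angle between the labels. The planted solution is then far from optimal, so it cannot be certified in the usual way. We make three contributions, all for logarithmic degrees, clusters of linear size and fixed known parameters.

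1. **Exact performance.** For every regular choice of weights (Section 2.3), we find the error exponent and the exact recovery threshold (Theorem 2). The result also covers global optima of the Burer–Monteiro problem at every rank. Its proof is an entrywise description of the optimizer.

2. **A dichotomy.** Outside one curve of parameters, a triangle inequality decides whether some Hermitian representation of the likelihood has an optimal SDP (Theorem 4). When it holds, we give the unique optimal label angle. When it fails and the cluster proportions differ, no regular weights are optimal, even if an oracle chooses the line that cuts the embedding. The same inequality governs the real relaxation (Theorem 6).

3. **An unbounded gap.** We construct parameters for which every label angle, with $k$-means rounding, needs at least $8\rho_2/\rho_1$ times the optimal number of edges. Here $\rho_1\le\rho_2$ are the cluster proportions (Theorem 5).

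Section 2 sets up the problem and Section 3 states the results. Section 4 analyses the optimizer, and Section 5 discusses limitations. The remaining proofs are in the appendices.

## 2. Preliminaries and problem formulation

### 2.1 Basic notations

Let $A$ be the adjacency matrix of a directed graph on $N$ vertices. Put $G=A+A^T$ and $L=\log N$. Degrees, neighbours and balls refer to $G$. We write $J$ for the all-one matrix, $\mathbb 1$ for the all-one vector and $\|\cdot\|$ for the spectral norm. Row $u$ of a matrix $Z$ is $Z_u$, with Euclidean norm $|Z_u|$, and $e_1$ is the first coordinate row vector.

Constants $C$ may depend on all fixed parameters. "With high probability" (w.h.p.) means with probability tending to one. All $o(1)$ terms are uniform over vertices.

### 2.2 Directed Stochastic Block Model

The clusters $\mathcal C_1,\mathcal C_2$ have sizes $n_1,n_2$. Let $c(u)$ be the cluster of $u$, and let $\sigma_u=1$ on $\mathcal C_1$ and $\sigma_u=-1$ on $\mathcal C_2$. Independently, each pair $u,v$ carries an edge $u\to v$, an edge $v\to u$, or no edge. The probabilities are

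$$P_0=(p/2,\ p/2,\ 1-p)\ \text{ within a cluster},\qquad P_+=((1-\eta)q,\ \eta q,\ 1-q)\ \text{ for }u\in\mathcal C_1,\ v\in\mathcal C_2.$$

Let $P_-$ be $P_+$ with the directions reversed. Throughout, for constants $a,b>0$,

$$p=aL/N,\qquad q=bL/N,\qquad \eta\in(0,1/2)\text{ is fixed},\qquad n_k/N\to\rho_k\in(0,1).\tag{A-1}$$

We set

$$\delta=1-2\eta,\qquad \omega_i=\log\frac{1-\eta}{\eta},\qquad \omega_r=\log\frac{a^2}{4\eta(1-\eta)b^2},\qquad \omega_c=2(b-a).$$

The *profile* $D_u\in[0,\infty)^4$ lists the numbers of edges from $u$ to $\mathcal C_1$, from $\mathcal C_1$ to $u$, from $u$ to $\mathcal C_2$, and from $\mathcal C_2$ to $u$, each divided by $L$. Its limiting means in the two clusters are

$$\pi^1=\left(\tfrac{\rho_1a}2,\tfrac{\rho_1a}2,\rho_2b(1-\eta),\rho_2b\eta\right),\qquad \pi^2=\left(\rho_1b\eta,\rho_1b(1-\eta),\tfrac{\rho_2a}2,\tfrac{\rho_2a}2\right).$$

Its rate functions are $F_k(x)=\sum_j\big(x_j\log(x_j/\pi^k_j)-x_j+\pi^k_j\big)$ on $[0,\infty)^4$. Write $\mathrm{net}(x)=x_1-x_2+x_3-x_4$ and $\mathrm{dif}(x)=x_1+x_2-x_3-x_4$. The log-likelihood ratio of one vertex, divided by $L$, is asymptotically $F_2-F_1$, and

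$$2(F_2-F_1)=\omega_i\,\mathrm{net}+\omega_r\,\mathrm{dif}+\omega_c(\rho_1-\rho_2).\tag1$$

Let $l(\sigma,\hat\sigma)$ count the misclustered vertices, up to exchanging the two cluster names. Our benchmark is the Chernoff–Hellinger divergence of Abbe and Sandon (2015),

$$\beta^\star=\min_x\max\{F_1(x),F_2(x)\}>0.$$

The next statement is the directed version of a standard fact. Appendix A proves it for completeness.

**Proposition 1 (Optimal exponent).** *If $\beta^\star>1$, some estimator has $l=0$ w.h.p. If $\beta^\star<1$, some estimator has $l\le N^{1-\beta^\star+o(1)}$ w.h.p. In the latter case, if the partition is uniform given the sizes, every estimator has $l\ge N^{1-\beta^\star-o(1)}$ w.h.p.*

### 2.3 Problem formulation

An *encoding* is a matrix

$$H=\alpha_NA+\bar\alpha_NA^T+\gamma_N\tfrac LN(J-I)$$

with deterministic weights $\alpha_N\to\alpha\in\mathbb C$ and real $\gamma_N\to\gamma$, where $\Im\alpha>0$. For any rank $1\le r\le N$, consider

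$$\max\ \mathrm{Tr}(Z^*HZ)\qquad\text{s.t.}\quad Z\in\mathbb C^{N\times r},\quad |Z_u|=1\text{ for all }u.\tag{SDP}$$

For $r=N$ this is the SDP in $X=ZZ^*$. Smaller $r$ gives its Burer–Monteiro form.

> **Algorithm 1** (Cucuringu et al., 2024).
> 1. Take any global maximizer $Z$ of (SDP).
> 2. Compute a top eigenvector $y$ of $ZZ^*$ with $\|y\|_2^2=N$.
> 3. Apply $k$-means with two centres to the points $y_u\in\mathbb C$.

We allow any $k$-means routine that is within a constant factor of optimal and assigns each point to a nearest centre.

**The population matrix.** For $u\ne v$ we have $\mathbb EH_{uv}=(Q_{c(u)c(v)}+o(1))L/N$, where

$$Q_{11}=Q_{22}=g_0=a\Re\alpha+\gamma,\qquad Q_{12}=\overline{Q_{21}}=b\Re\alpha+\gamma+i\delta b\Im\alpha=g_1e^{i\theta},$$

with $g_1>0$ and $\theta\in(0,\pi)$. Put

$$\zeta_1=e^{i\theta/2},\qquad\zeta_2=e^{-i\theta/2},\qquad z_u=\zeta_{c(u)},\qquad\lambda_k=\rho_kg_0+\rho_{3-k}g_1.$$

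Then $\sum_j\rho_jQ_{kj}\zeta_j=\lambda_k\zeta_k$. We call $H$ *regular* if $\lambda_1,\lambda_2>0$. By identity (6) below, this says that $z$ solves the noiseless problem with positive Lagrange multipliers. For example, $i(A-A^T)$ is regular.

**Likelihood encodings.** The matrix of Cucuringu et al. (2024) is

$$\widetilde H=i\omega_i(A-A^T)+\log\frac{p^2(1-q)^2}{4\eta(1-\eta)q^2(1-p)^2}\,(A+A^T)+2\log\frac{1-p}{1-q}\,(J-I).$$

(The first version of their paper exchanges $1-p$ and $1-q$ in the middle weight. The limit is the same.) Checking the three states of a pair shows that the log-likelihood of a partition is

$$\mathcal L=\text{const}+\tfrac12\sum_{u\in\mathcal C_1,v\in\mathcal C_2}\big(\Im\widetilde H_{uv}-\Re\widetilde H_{uv}\big).\tag2$$

The labels $\{1,i\}$ are one choice among many. For $\vartheta\in(0,\pi)$, let $\mathbf x_u=e^{i\vartheta}$ on $\mathcal C_1$ and $\mathbf x_u=1$ on $\mathcal C_2$, and define

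$$H_\vartheta=\Re\widetilde H+i\tan(\vartheta/2)\,\Im\widetilde H.$$

Then $\mathbf x^*H_\vartheta\mathbf x=\text{const}+4(1-\cos\vartheta)\mathcal L$. So every $H_\vartheta$ represents the MLE exactly, and $H_{\pi/2}=\widetilde H$. Every $H_\vartheta$ is regular, since

$$g_0=a\omega_r+\omega_c=-a\log(4\eta(1-\eta))+2\big(a\log(a/b)+b-a\big)>0.$$

## 3. Main results

### 3.1 Error exponent of Algorithm 1

Define the affine map

$$\Phi(x)=\zeta_1(\alpha x_1+\bar\alpha x_2+\gamma\rho_1)+\zeta_2(\alpha x_3+\bar\alpha x_4+\gamma\rho_2).$$

It satisfies $\Phi(\pi^k)=\lambda_k\zeta_k$ and

$$\Im\Phi=\cos(\theta/2)\,\Im\alpha\cdot\mathrm{net}+\sin(\theta/2)\big(\Re\alpha\cdot\mathrm{dif}+\gamma(\rho_1-\rho_2)\big).\tag3$$

We will show that $y_u$ points in the direction of $\Phi(D_u)$. This leads to the exponent

$$\beta(H)=\min\Big\{\min_{\Im\Phi(x)\le0}F_1(x),\ \min_{\Im\Phi(x)\ge0}F_2(x)\Big\}.$$

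**Theorem 2 (Exact error exponent).** *Assume (A-1) and let $H$ be regular. Then $\beta(H)>0$, and for any rank $r$, Algorithm 1 satisfies w.h.p.*

$$l(\sigma,\hat\sigma)=0\ \text{ if }\beta(H)>1,\qquad l(\sigma,\hat\sigma)=N^{1-\beta(H)+o(1)}\ \text{ if }\beta(H)<1.$$

To separate the effect of the relaxation from that of $k$-means, define the *overlap exponent*

$$\bar\beta(H)=\inf\big\{\max\{F_1(x),F_2(x')\}:\ x,x'\in(0,\infty)^4,\ \Phi(x)=t\,\Phi(x')\text{ for some }t>0\big\}.$$

Any such pair has $\Im\Phi(x)\le0$ or $\Im\Phi(x')\ge0$, so $\beta(H)\le\bar\beta(H)$. We call $H$ *calibrated* if $\Im\Phi$ is a positive multiple of $F_2-F_1$.

**Theorem 3 (Optimality criterion).** *Assume (A-1) and let $H$ be regular.*

(a) *If $H$ is calibrated, then $\beta(H)=\beta^\star$. Otherwise $\beta(H)\le\bar\beta(H)<\beta^\star$.*

(b) *If $\bar\beta(H)<1$, then w.h.p. every partition of the points $y_u$ by a straight line misclusters at least $N^{1-\bar\beta(H)-o(1)}$ vertices.*

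Multiplying $(a,b,\gamma)$ by a positive constant multiplies $\beta$, $\bar\beta$ and $\beta^\star$ by that constant. Hence $\beta^\star/\beta(H)$ is the factor of extra edges that Algorithm 1 needs for exact recovery.

### 3.2 A triangle inequality for the divergences

Define the positive constants

$$K_1=\lim\tfrac NL\,\mathrm{KL}(P_+\|P_-)=\delta b\omega_i,\qquad K_0=\lim\tfrac NL\,\mathrm{KL}(P_\pm\|P_0)=\tfrac12(K_1-b\omega_r-\omega_c).$$

**Theorem 4 (Dichotomy).** *Assume (A-1) and $\omega_r\neq0$, that is, $a\ne2b\sqrt{\eta(1-\eta)}$.*

(a) *If $K_1<4K_0$, exactly one angle has $\beta(H_\vartheta)=\beta^\star$. It is given by*
$$\cos^2(\vartheta/2)=K_1/(4K_0).$$

(b) *If $K_1\ge4K_0$, then $\bar\beta(H_\vartheta)<\beta^\star$ for every $\vartheta$. If $K_1>4K_0$, then also $\sup_\vartheta\beta(H_\vartheta)<\beta^\star$.*

(c) *If $K_1\ge4K_0$ and $\rho_1\ne\rho_2$, then $\bar\beta(H)<\beta^\star$ for every regular encoding $H$.*

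*In particular, $\beta(\widetilde H)=\beta^\star$ if and only if $K_1=2K_0$.*

Think of $P_-,P_0,P_+$ as the corners of a triangle with sides $\sqrt{K_0},\sqrt{K_0},\sqrt{K_1}$. An optimal label angle exists exactly when these lengths form a non-degenerate triangle. It is then the exterior angle at $P_0$.

Uniform edge density, $a=b$, always falls in case (b), because then

$$K_1-4K_0=2b\omega_r-\delta b\omega_i=2b\sum_{j\ge2}\Big(\frac1j-\frac1{2j-1}\Big)\delta^{2j}>0.$$

For equal clusters, $a=b$ and $\eta=0.05$, numerical evaluation of the formulas puts the optimal threshold at $a\approx6.55$ and the threshold of $\widetilde H$ at $a\approx7.14$.

Part (c) needs unequal proportions. If $\rho_1=\rho_2$, the weights $\alpha=\omega_r+i\omega_i$ and $\gamma=-b\omega_r$ give $\theta=\pi/2$, so they are calibrated by (1) and (3). They are regular because $2\lambda_k=a\omega_r+\omega_c+2K_0>0$.

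### 3.3 The size of the gap

**Theorem 5 (Unbounded loss).** *Assume (A-1) with $\rho_1\le\rho_2$. If $b/a$ is small enough in terms of $\rho_1$, and $\eta$ is small enough in terms of $\rho_1$ and $b/a$, then for all $\vartheta\in(0,\pi)$*

$$\beta(H_\vartheta)\le\frac{\rho_1}{8\rho_2}\,\beta^\star\qquad\text{and}\qquad\bar\beta(H_\vartheta)\le\frac{2\rho_1}{\rho_2}\,\beta^\star.$$

By the second bound, the loss remains unbounded as $\rho_1\to0$ even when the best separating line is used.

### 3.4 The real relaxation

Let $\mathbf f=(\Im\widetilde H)\mathbb 1$. By (2), a labelling $\mathbf x\in\{\pm1\}^N$ has $8\mathcal L=\text{const}+\mathbf x^T(\Re\widetilde H)\mathbf x+2\mathbf f^T\mathbf x$. The degree-two sum-of-squares relaxation of this problem is

$$\max\ \langle\Re\widetilde H,X\rangle+2\mathbf f^T\mathbf x\qquad\text{s.t.}\quad X\succeq\mathbf x\mathbf x^T,\quad\mathrm{diag}(X)=I.\tag{Real-SDP}$$

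**Theorem 6 (Tightness of the real relaxation).** *Assume (A-1).*

(a) *If $K_1<4K_0$ and $\beta^\star>1$, then w.h.p. $(\sigma\sigma^T,\sigma)$ is the unique maximizer.*

(b) *If $K_1>4K_0$, then however large $\beta^\star$ is, w.h.p. the optimal value exceeds the value of every labelling by $\Omega(NL)$.*

## 4. Perturbation analysis on Algorithm 1

Throughout this section $H$ is regular. We define the *field* at $u$ by $h_u=(Hz)_u/L$, and show that $y_u$ follows its direction. Normalization is discontinuous at zero and some fields may be close to zero, so the proof has three steps.

(i) Section 4.1 locates the optimizer on average and shows that atypical vertices are sparse in the graph.

(ii) Section 4.2 analyses a smoothed version of the optimality condition. The Lipschitz smoothing and the resulting $\ell_2$ comparison are adapted from Zhang (2025). The leave-one-out argument follows Zhong and Boumal (2018).

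(iii) Section 4.3 turns the $\ell_2$ comparison into a bound at every vertex by expanding along walks.

Let $\bar H$ be the block-constant matrix that agrees with $\mathbb EH$ off the diagonal, and let $W=H-\bar H$. Then

$$|W_{uv}|\le C(G_{uv}+L/N).\tag4$$

We use Theorem 5.2 of Lei and Rinaldo (2015). It states that an $n$-vertex graph with independent edges of probability at most $d/n$, where $d\ge c\log n$ for a constant $c>0$, w.h.p. has a centred adjacency matrix of norm $O(\sqrt d)$. Apply it to the two bipartite graphs defined by the upper and lower triangular parts of $A$. With a Chernoff bound for the degrees, this gives w.h.p.

$$\|W\|\le C_0\sqrt L,\qquad\|G-\mathbb EG\|\le C_0\sqrt L,\qquad\max_u\deg(u)\le C_0L.\tag5$$

On this event, $h_u=\Phi(D_u)+o(1)$ and $|h_u|\le C$.

### 4.1 Coarse structure and atypical vertices

Since $H_{uu}=0$, the objective depends on row $u$ only through $2\Re\langle Z_u,(HZ)_u\rangle$. Every maximizer therefore satisfies

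$$(HZ)_u=|(HZ)_u|\,Z_u\ \text{ for all }u,\qquad\mathrm{Tr}(Z^*HZ)\ge z^*Hz.$$

We use only these two properties. Both are preserved, as is $ZZ^*$, if we append a zero column to $Z$ or multiply $Z$ on the right by a unitary matrix. So we may assume $r\ge2$.

**Lemma 7.** *There is a deterministic $\epsilon_N\to0$ with the following property. On (5), every maximizer can be rotated so that $\|Z-ze_1\|_F\le\epsilon_N\sqrt N$ and $(\bar HZ)_u/L=\mu_{c(u)}$. Here $\mu_1,\mu_2$ are supported on the first two coordinates, and $(\mu_1,\mu_2)$ lies in*

$$\mathcal M=\{\mu\in(\mathbb C^2)^2:\ |\mu_k-\lambda_k\zeta_ke_1|\le\epsilon_N\text{ for }k=1,2\}.$$

**Proof.** Let $\nu_k=\bar\zeta_kn_k^{-1}\sum_{u\in\mathcal C_k}Z_u$, so that $|\nu_k|\le1$. Since $|\mathrm{Tr}(Z^*WZ)|\le N\|W\|$, every feasible $Z$ satisfies

$$\frac{\mathrm{Tr}(Z^*HZ)}{NL}=\rho_1\lambda_1|\nu_1|^2+\rho_2\lambda_2|\nu_2|^2-\rho_1\rho_2g_1|\nu_1-\nu_2|^2+o(1).\tag6$$

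Comparison with $ze_1$ forces $|\nu_k|=1-o(1)$ and $|\nu_1-\nu_2|=o(1)$. Rotate so that $\nu_1$ is a positive multiple of $e_1$ and $\nu_2$ is supported on the first two coordinates. Then $\nu_k=e_1+o(1)$, and

$$\|Z-ze_1\|_F^2=\sum_kn_k(2-2\Re\langle\nu_k,e_1\rangle)=o(N).$$

Finally, $\mu_k=\sum_j(\rho_jQ_{kj}+o(1))\zeta_j\nu_j=\lambda_k\zeta_ke_1+o(1)$. ∎

Let $\tau=\frac13\sin(\theta/2)\min_k\lambda_k$, and define the set of *atypical* vertices $B=\{u:|h_u-\lambda_{c(u)}z_u|>\tau\}$. Then

$$|h_u|\ge\sigma_u\Im h_u\ge2\tau\qquad\text{for }u\notin B.\tag7$$

The next lemma is a first-moment bound. Guo et al. (2026) use a similar one for balls of fixed radius.

**Lemma 8.** *There are constants $c_0\in(0,1/2)$ and $m$ such that w.h.p. $|B|\le N^{1-c_0}$, and every ball of radius $j_0=\lfloor c_0L/\log L\rfloor$ contains fewer than $m$ vertices of $B$.*

**Proof.** For $u\in S$ with $|S|\le L$, let $h_u^S=L^{-1}\sum_{v\notin S}H_{uv}z_v$. Its mean is $\lambda_{c(u)}z_u+o(1)$. Its summands are independent, are bounded by $C/L$, and have total variance at most $C/L$. By Bernstein's inequality, for some $c_0\in(0,1/2)$ and all large $N$,

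$$\mathbb P\big(|h^S_u-\lambda_{c(u)}z_u|>\tau/2\big)\le N^{-3c_0}.\tag8$$

Taking $S=\{u\}$ and applying Markov's inequality bounds $|B|$.

Let $m=\lceil1/c_0\rceil$. If a ball of radius $j_0$ contains $m$ atypical vertices, they lie on a tree of $G$ whose vertex set $S$ has size $t\le mj_0+1=o(L)$. Since $|h_u-h_u^S|\le Ct/L=o(1)$, the event in (8) occurs at each of them. For fixed $S$, these events are independent of one another and of the edges inside $S$. By Cayley's formula, the expected number of such configurations is at most

$$\sum_{t\le mj_0+1}\binom Nt\,t^{t-2}\,(CL/N)^{t-1}\,2^t\,N^{-3c_0m}\le N^{1-2c_0m+o(1)}\to0.\qquad∎$$

### 4.2 A smoothed fixed point

Let $\Pi(x)=x/\max\{|x|,\tau\}$. This is the projection of $x/\tau$ onto the unit ball, so it is $\tau^{-1}$-Lipschitz. For $\mu\in\mathcal M$, define a map on $\mathbb C^{N\times2}$ by

$$T^\mu(Y)_u=\Pi\big(\mu_{c(u)}+(WY)_u/L\big).$$

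If $\|W\|\le C_0\sqrt L$ and $N$ is large, $T^\mu$ is a $\frac12$-contraction in the Frobenius norm. Its fixed point $Y^\mu$ then satisfies

$$\|Y^\mu-Y\|_F\le2\|T^\mu(Y)-Y\|_F\quad\text{for every }Y.\tag9$$

**Lemma 9.** *W.h.p., uniformly over $\mu\in\mathcal M$ and all $u$,*

$$\mu_{c(u)}+(WY^\mu)_u/L=h_ue_1+o(1).$$

**Proof.** We have $\mu_{c(u)}=(\bar Hz)_ue_1/L+o(1)$. So it suffices to show that $|(W(Y^\mu-ze_1))_u|=o(L)$.

Since $\Pi(\lambda_k\zeta_ke_1)=\zeta_ke_1$, inequality (9) gives

$$\|Y^\mu-ze_1\|_F\le2\tau^{-1}(\epsilon_N+C_0L^{-1/2})\sqrt N,\qquad\|Y^\mu-Y^{\mu'}\|_F\le2\tau^{-1}\sqrt N\,|\mu-\mu'|.\tag{10}$$

On (5), a change of $O(1)$ in $Y$, in Frobenius norm, changes $(WY)_u$ by $O(\sqrt L)$. It therefore suffices to treat $\mu$ in a fixed $N^{-1/2}$-net of $\mathcal M$. As $\mathcal M$ has real dimension eight, the net can be taken to have $O(N^4)$ points.

Fix $\mu$ in the net and a vertex $u$. Let $W^{(u)}$ be $W$ with row and column $u$ set to zero, so that $\|W^{(u)}\|\le\|W\|$. If $\|W^{(u)}\|\le C_0\sqrt L$, let $Y'$ be the fixed point defined with $W^{(u)}$ in place of $W$. Otherwise let $Y'=ze_1$. Then $Y'$ is independent of the edges at $u$, and it always satisfies the first bound in (10).

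On (5), row $u$ of $T^\mu(Y')-Y'$ has norm at most $2$, and row $v\neq u$ has norm at most $|W_{vu}|/(\tau L)$. By (9), $\|Y^\mu-Y'\|_F\le5$. So we may replace $Y^\mu$ by $Y'$.

The numbers $\Delta_v=|Y'_v-z_ve_1|$ lie in $[0,2]$ and have sum $o(N)$. By (4),

$$|(W(Y'-ze_1))_u|\le C\sum_vG_{uv}\Delta_v+o(L).$$

For fixed $\epsilon>0$ and $t=6/\epsilon$, the exponential Markov inequality gives

$$\mathbb P\Big(\sum_vG_{uv}\Delta_v\ge\epsilon L\ \Big|\ Y'\Big)\le\exp\Big(-6L+\frac{CL}N\sum_v(e^{t\Delta_v}-1)\Big)=N^{-6+o(1)}.$$

A union bound over the $O(N^5)$ pairs $(\mu,u)$ completes the proof. ∎

### 4.3 Entrywise description of the optimizer

**Lemma 10.** *W.h.p. the following holds for every maximizer of (SDP). After multiplying $y$ by a unit complex number,*

$$\|y-z\|_2=o(\sqrt N),\qquad|y_u|\le1+o(1),\qquad|h_u|\,y_u=h_u+o(1)\quad\text{for all }u.$$

**Proof.** Take $\mu$ from Lemma 7. Pad $Y=Y^\mu$ with zero columns, and let $\xi_u=|Z_u-Y_u|$. We will show that $|(W(Z-Y))_u|=o(L)$ for every $u$.

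*An $\ell_2$ bound.* Suppose $x=|x|\hat x$ with $|\hat x|=1$, and $x'\ne0$. The triangle inequality gives $\big|\hat x-x'/|x'|\big|\le2|x-x'|/|x'|$. Apply this to $x=(HZ)_u/L$ and $x'=\mu_{c(u)}+(WY)_u/L$. For $u\notin B$, Lemma 9 and (7) give $|x'|\ge\tau$, so $Y_u=x'/|x'|$. Hence

$$\xi_u\le2\cdot\mathbb 1_B(u)+\frac2{\tau L}\,|(W(Z-Y))_u|\qquad\text{for all }u.\tag{11}$$

Taking $\ell_2$ norms and using (5) gives $\|\xi\|_2\le4|B|^{1/2}\le4N^{(1-c_0)/2}$. In particular, $\|\xi\|_1/N\le4N^{-c_0/2}$. Inserting (4) in (11), we obtain the coordinatewise inequality

$$\xi\le\psi+P\xi,\qquad\text{where }P=C_1G/L\ \text{ and }\ \psi=2\cdot\mathbb 1_B+CN^{-c_0/2}\mathbb 1.\tag{12}$$

*Powers of $P$.* By (5), there is $C_2\ge1$ such that the row and column sums of $P$ are at most $C_2$ and, for every vector $f$,

$$\|Pf\|_2\le\|(P-\mathbb EP)f\|_2+\|(\mathbb EP)f\|_2\le C_2\big(L^{-1/2}\|f\|_2+N^{-1/2}\|f\|_1\big).$$

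By induction on $j$, every row of $P^j$ has $\ell_2$ norm at most

$$\varepsilon_j=C_2^j\,(L^{-j/2}+jN^{-1/2}).$$

*Expansion along walks.* Let $k=\lceil L/\log L\rceil$, so that $C_2^k=N^{o(1)}$ and $\varepsilon_{k+1}\le N^{-1/2+o(1)}$. Iterating (12) gives

$$P\xi\le\sum_{j=1}^kP^j\psi+P^{k+1}\xi.$$

We bound the terms in the supremum norm.

- The last term is at most $\varepsilon_{k+1}\|\xi\|_2\le N^{-c_0/2+o(1)}$.
- The constant part of $\psi$ contributes at most $CkC_2^kN^{-c_0/2}=o(1)$.
- For $j\le j_0$, each row of $P^j$ is supported in a ball of radius $j_0$. Lemma 8 gives $\|P^j\mathbb 1_B\|_\infty\le m\varepsilon_j$, and these bounds sum to $O(L^{-1/2})$.
- For $j_0<j\le k$, we have $\|P^j\mathbb 1_B\|_\infty\le C_2^k\,m\varepsilon_{j_0}\le N^{-c_0/2+o(1)}$.

Thus $\|P\xi\|_\infty=o(1)$, and (4) gives $|(W(Z-Y))_u|=o(L)$. By Lemma 9, $(HZ)_u/L=h_ue_1+o(1)$. The optimality condition now gives $|h_u|Z_u=h_ue_1+o(1)$.

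*The eigenvector.* Write $y=\sqrt N\,Zw/\|Zw\|_2$, where $w$ is a top right singular vector of $Z$. By Lemma 7,

$$(1-o(1))\sqrt N\le\|Zw\|_2\le(|w_1|+o(1))\sqrt N.$$

So $|w_1|\to1$. Choosing the phase so that $w_1>0$, we get $y_u=Z_{u1}+o(1)$ for all $u$. All three claims follow. ∎

### 4.4 Proof of Theorem 2

We need the following count, which is proved in Appendix A.

**Lemma 11.** *Fix $k\in\{1,2\}$.*

(a) *If $S\subset[0,\infty)^4$ is closed and $t<\inf_SF_k$, then w.h.p. at most $N^{1-t}$ vertices of $\mathcal C_k$ have $D_u\in S$.*

(b) *If $x\in(0,\infty)^4$ and $F_k(x)<t<1$, then w.h.p. at least $N^{1-t}$ vertices of $\mathcal C_k$ have $D_u=\lfloor Lx\rfloor/L$.*

**Proof of Theorem 2.** We have $\Im\Phi(\pi^1)>0>\Im\Phi(\pi^2)$, and $F_k$ vanishes only at $\pi^k$. So $\beta(H)>0$.

By Lemma 10, the centres $\zeta_1,\zeta_2$ have $k$-means cost $o(N)$. The returned centres $\hat\zeta_1,\hat\zeta_2$ therefore have cost $o(N)$ on $y$, and hence on $z$. This forces $\hat\zeta_k=\zeta_k+o(1)$, after renaming. Consequently

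$$|y_u-\hat\zeta_2|^2-|y_u-\hat\zeta_1|^2=4\sin(\theta/2)\,\Im y_u+o(1).$$

Recall that $h_u=\Phi(D_u)+o(1)$ is bounded. By Lemma 10, for each fixed $\epsilon>0$, w.h.p. every vertex satisfies

$$\sigma_u\Im\Phi(D_u)>\epsilon\ \Rightarrow\ \hat\sigma_u=\sigma_u,\qquad\sigma_u\Im\Phi(D_u)<-\epsilon\ \Rightarrow\ \hat\sigma_u\ne\sigma_u.\tag{13}$$

*Upper bound.* The sublevel sets of $F_1$ are compact, so $\min_{\Im\Phi\le\epsilon}F_1\to\min_{\Im\Phi\le0}F_1$ as $\epsilon\downarrow0$. The corresponding statement holds for $F_2$. By (13) and Lemma 11(a), $l\le N^{1-t}$ w.h.p. for every $t<\beta(H)$. If $\beta(H)>1$, this gives $l=0$.

*Lower bound.* Let $\beta(H)<t<1$. Suppose the minimum defining $\beta(H)$ is attained by $F_1$; the other case is symmetric. Moving a minimizer slightly towards $\pi^2$ gives $x\in(0,\infty)^4$ with $\Im\Phi(x)<0$ and $F_1(x)<t$. By (13) and Lemma 11(b), at least $N^{1-t}$ vertices are misclustered. There are $o(N)$ errors in total, so exchanging the cluster names does not help. ∎

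## 5. Concluding remarks and discussions

All the matrices $H_\vartheta$ define the same MLE, but their relaxations differ. The SDP places the clusters at the angle $\theta$, and so it misweights edge density against edge orientation by the factor $\tan(\theta/2)/\tan(\vartheta/2)$. Since Theorem 2 includes rank one, the loss already occurs when the two labels are replaced by the unit circle.

Our lower bounds concern the relaxation followed by a straight-line rounding of its embedding. They do not restrict methods that return to the graph. Indeed, Appendix A shows that one likelihood update after Algorithm 1 restores the exponent $\beta^\star$. The large factors in Theorem 5 require very small $\eta$, and the example in Section 3.2 shows that the loss can be modest otherwise.

We have not analysed non-regular encodings, weights learned from the same graph, local optima of the Burer–Monteiro problem, or the critical case $\beta(H)=1$. It would also be interesting to find the analogue of the triangle inequality for three or more clusters.

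## Appendix A. Profiles and the optimal exponent

### A.1 Proof of Lemma 11

The out- and in-counts of $u\in\mathcal C_k$ towards the two clusters form two independent trinomials. By Stirling's formula,

$$\mathbb P(D_u=x)=N^{-F_k(x)+o(1)}$$

uniformly over $x\in L^{-1}\mathbb Z^4\cap[0,C]^4$. This set has $N^{o(1)}$ points, and w.h.p. it contains every profile when $C\ge C_0$. Markov's inequality gives (a).

For (b), let $\varpi=N^{-F_k(x)+o(1)}$ be the probability of the prescribed profile. The profiles of two vertices of $\mathcal C_k$ are independent given the state of their common pair. Given no edge, each has the prescribed profile with probability at most $\varpi/(1-p)$. Given an edge, the probability is $\varpi N^{o(1)}$, by the same Stirling estimate. The joint probability is thus at most

$$\varpi^2\big((1-p)^{-1}+pN^{o(1)}\big)=(1+o(1))\varpi^2.$$

Since $n_k\varpi\gg N^{1-t}\to\infty$, Chebyshev's inequality gives (b). ∎

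### A.2 The Chernoff point

Let $U_k(t)=\{x\in(0,\infty)^4:F_k(x)<t\}$, an open convex set, and write $U_k=U_k(\beta^\star)$.

**Lemma 12.** *There is $x^\star\in(0,\infty)^4$ with $F_1(x^\star)=F_2(x^\star)=\beta^\star$. An affine function that is positive on $U_1$ and negative on $U_2$ is a positive multiple of $F_2-F_1$.*

**Proof.** Along the curve $x_j=(\pi^1_j)^t(\pi_j^2)^{1-t}$, the function $F_2-F_1$ changes sign. Let $x^\star$ be a zero, with parameter $t\in(0,1)$. There,

$$\nabla F_1=-(1-t)\nabla(F_2-F_1),\qquad\nabla F_2=t\,\nabla(F_2-F_1).$$

So $x^\star$ minimizes the convex function $tF_1+(1-t)F_2$, and therefore also minimizes $\max\{F_1,F_2\}$.

Let $\phi$ be an affine function as in the statement. By convexity, $x^\star$ lies in the closures of both $U_1$ and $U_2$, so $\phi(x^\star)=0$. Every direction $d$ with $\nabla F_1(x^\star)\cdot d<0$ points into $U_1$, and so has $\nabla\phi\cdot d>0$. Hence $\nabla\phi$ is a positive multiple of $-\nabla F_1(x^\star)$, and thus of $\nabla(F_2-F_1)$. ∎

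### A.3 Proof of Proposition 1

*Upper bounds.* Run Algorithm 1 with $\widetilde H$. By (7) and (13), all its errors lie in $B$. The net flow from the estimate of $\mathcal C_1$ to the estimate of $\mathcal C_2$ is then $(\rho_1\rho_2\delta b+o(1))NL$ w.h.p., so its sign identifies the source cluster. By Lemma 8, the profile $\hat D_u$ computed from the estimated clusters equals $D_u+o(1)$.

Assign $u$ to $\mathcal C_1$ if and only if $(F_2-F_1)(\hat D_u)>0$. For any fixed $\epsilon>0$, a misassigned $u\in\mathcal C_k$ has $F_{3-k}(D_u)\le F_k(D_u)+\epsilon$, and hence $F_k(D_u)\ge\beta^\star-\epsilon$. Lemma 11(a) gives both upper bounds.

*Lower bound.* Let $\beta^\star<t<t'<1$, $M=N^{1-t}$ and $M'=N^{1-t'}$. Call a labelling *ambiguous* for a graph if each cluster has at least $M$ vertices of profile $\lfloor Lx^\star\rfloor/L$. By Lemma 11(b), the true labelling is ambiguous w.h.p. Exchanging the labels of two such vertices, non-adjacent and in different clusters, preserves the likelihood.

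Fix a graph of maximum degree at most $C_0L$ and a sign vector $\hat\sigma$. An ambiguous labelling within Hamming distance $M'$ of $\hat\sigma$ admits at least $M^2/2$ such exchanges among the vertices where it agrees with $\hat\sigma$. Each resulting labelling arises from at most $(M'+2)^2$ original ones, because the exchanged vertices are among its disagreements with $\hat\sigma$. So the ambiguous labellings within distance $M'$ of $\hat\sigma$ have posterior mass at most $2(M'+2)^2/M^2\to0$. Applying this to an estimator and to its negative gives $l>M'$ w.h.p. ∎

## Appendix B. Proofs of Theorems 3–5

### B.1 Proof of Theorem 3

The image of the linear part of $\Phi$ contains $i\zeta_1$ and $i\zeta_2$, so it is all of $\mathbb C$. Hence

$$\Gamma_k(t)=\{s\,\Phi(x):s>0,\ x\in U_k(t)\}$$

is an open convex cone. The cones $\Gamma_1(t)$ and $\Gamma_2(t)$ meet if and only if $t>\bar\beta(H)$.

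(a) On the set $\{F_2\le F_1\}$ we have $F_1\ge\beta^\star$, with equality at $x^\star$. The same holds with the indices exchanged. So a calibrated encoding has $\beta(H)=\beta^\star$.

Now suppose $\bar\beta(H)\ge\beta^\star$; we show that $H$ is calibrated. The cones $\Gamma_k(\beta^\star)$ are disjoint, so some real-linear functional $\ell$ on $\mathbb C$ is positive on the first and negative on the second. By Lemma 12, $\ell\circ\Phi$ is a positive multiple of $F_2-F_1$.

By (1), $F_2-F_1$ has equal derivatives in the directions $(1,-1,0,0)$ and $(0,0,1,-1)$. The corresponding derivatives of $\Phi$ are $2i\Im\alpha\,\zeta_1$ and $2i\Im\alpha\,\zeta_2$. So $\ell$ vanishes at $i(\zeta_1-\zeta_2)=-2\sin(\theta/2)$, and $\ell$ is a multiple of $\Im$. Evaluating at $\pi^1$ shows that the multiple is positive.

(b) Let $\bar\beta(H)<t<1$. The open cone $\Gamma_1(t)\cap\Gamma_2(t)$ contains three distinct points of the unit circle. They are not collinear, so we can choose small discs around them such that no line meets all three discs.

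For each of the three points and each $k$, choose $x\in U_k(t)$ such that $\Phi(x)$ is a positive multiple of that point. By Lemmas 10 and 11(b), w.h.p. each disc contains at least $N^{1-t}$ points $y_u$ from each cluster. Any line leaves one disc entirely on one side, and so makes at least $N^{1-t}$ errors. ∎

### B.2 Proof of Theorem 4

Let $s=\tan(\vartheta/2)$ and $R=b\omega_r+\omega_c=K_1-2K_0$. The encoding $H_\vartheta$ has $\alpha=\omega_r+is\omega_i$, $\gamma=\omega_c$ and $Q_{12}=R+isK_1$. By (3), $\Im\Phi$ is a positive multiple of

$$\phi_\kappa=\omega_i\,\mathrm{net}+\kappa\big(\omega_r\,\mathrm{dif}+\omega_c(\rho_1-\rho_2)\big),\qquad\kappa=\frac{\tan(\theta/2)}s=\frac{K_1}{R+\sqrt{R^2+s^2K_1^2}}.\tag{14}$$

Since $\omega_r\ne0$, comparison with (1) shows that $H_\vartheta$ is calibrated if and only if $\kappa=1$. This means $R^2+s^2K_1^2=4K_0^2$, or equivalently

$$1+s^2=4K_0/K_1.$$

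This equation has a solution $s>0$ exactly when $K_1<4K_0$. Theorem 3 now gives (a) and the first claim of (b). Setting $s=1$ gives the statement about $\widetilde H$.

If $K_1>4K_0$, then $\kappa\le\bar\kappa:=K_1/(2R)<1$ for every $\vartheta$. Fix $\kappa\in[0,\bar\kappa]$. By Lemma 12, $\phi_\kappa\le0$ at a point of $U_1$ or $\phi_\kappa\ge0$ at a point of $U_2$. These sets are open and $\phi_\kappa$ is not constant, so the point can be chosen to make the inequality strict. It then serves all nearby $\kappa$. By compactness, finitely many points serve all of $[0,\bar\kappa]$. The largest of their rates is below $\beta^\star$ and bounds every $\beta(H_\vartheta)$.

For (c), suppose $H$ is calibrated and $\rho_1\ne\rho_2$. Comparing (1) with (3) shows that $(\alpha,\gamma)$ is a positive multiple of $(\omega_r+i\tan(\theta/2)\omega_i,\ \omega_c)$. These are the limiting weights of $H_\theta$, and scaling the weights does not affect calibration. So $H_\theta$ is calibrated, which is impossible when $K_1\ge4K_0$. Theorem 3 completes the proof. ∎

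### B.3 Proof of Theorem 5

For $t\in(0,1)$,

$$\beta^\star\ge\min_x\big(tF_1+(1-t)F_2\big)=\sum_j\Big(t\pi_j^1+(1-t)\pi^2_j-(\pi^1_j)^t(\pi^2_j)^{1-t}\Big).$$

As $b/a\to0$, the right side divided by $a$ tends to $t\rho_1+(1-t)\rho_2$, uniformly in $\eta$. Taking $t=0.001$, we see that every sufficiently small $b/a$ satisfies

$$\beta^\star\ge0.999\,\rho_2a\quad\text{for all }\eta,\qquad\rho_2b\le0.0004\,\rho_1a.$$

Fix such $a,b$ and let $\eta\to0$. Then $\omega_r/\omega_i\to1$, $\omega_c/\omega_i\to0$ and $R\to\infty$. By (14), $\kappa\le K_1/(2R)=\frac12+o(1)$, uniformly in $\vartheta$.

*First bound.* Take $x=\frac{\rho_1a}2(0.43,\,1.3,\,0,\,0)$. Uniformly in $\vartheta$,

$$\phi_\kappa(x)/\omega_i\le\tfrac{\rho_1a}2\big(-0.87+\tfrac12\cdot1.73\big)+o(1)<0.$$

For $v=0.43$ and $v=1.3$, the quantity $v\log v-v+1$ is below $0.2071$ and $0.0411$ respectively. Hence

$$\beta(H_\vartheta)\le F_1(x)\le0.1241\,\rho_1a+\rho_2b\le0.1245\,\rho_1a\le\frac{\rho_1}{8\rho_2}\beta^\star.$$

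*Second bound.* Take $x=(\rho_1b\eta,\ \rho_1b(1-\eta),\ \rho_2b\eta,\ \rho_2b\eta)$ and $x'=\pi^2$. Then

$$\Phi(x)=(\rho_1g_1+2\rho_2b\eta\omega_r+\rho_2\omega_c)\,\zeta_2,\qquad\Phi(x')=\lambda_2\zeta_2.$$

Since $g_1\ge R\to\infty$, both are positive multiples of $\zeta_2$ for every $\vartheta$ once $\eta$ is small. We have $F_2(x')=0$, and $0<x\le\pi^1$ coordinatewise. Therefore

$$\bar\beta(H_\vartheta)\le F_1(x)\le F_1(0)=\rho_1a+\rho_2b\le\frac{2\rho_1}{\rho_2}\beta^\star.\qquad∎$$

## Appendix C. Proof of Theorem 6

Here $\bar H$, $W$, $Q$ and $g_0$ refer to $\widetilde H$. Thus $Q_{12}=R+iK_1$ with $R=K_1-2K_0$.

(a) We use a diagonal dual certificate, as in Hajek et al. (2016). Let $\Lambda$ be diagonal with entries $\Lambda_u=\sigma_u((\Re\widetilde H)\sigma+\mathbf f)_u$, so that $(\Lambda-\Re\widetilde H)\sigma=\mathbf f$. The value of $(\sigma\sigma^T,\sigma)$ minus the value of a feasible $(X,\mathbf x)$ equals

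$$\big\langle\Lambda-\Re\widetilde H,\ (X-\mathbf x\mathbf x^T)+(\mathbf x-\sigma)(\mathbf x-\sigma)^T\big\rangle.$$

It therefore suffices to show that $\Lambda-\Re\widetilde H\succ0$.

By (1), $\Lambda_u/L=2\sigma_u(F_2-F_1)(D_u)+o(1)$. Choose $0<\epsilon<\beta^\star-1$. On the set $\{F_{3-k}-F_k\le\epsilon\}$ we have $F_k\ge\beta^\star-\epsilon>1$. So Lemma 11(a) gives $\Lambda_u\ge\epsilon L$ for all $u$, w.h.p. The same lemma shows that all but $o(N)$ vertices of $\mathcal C_k$ have $D_u=\pi^k+o(1)$. For these vertices,

$$\Lambda_u/L=\ell_k+o(1),\qquad\ell_k=\rho_kg_0+2\rho_{3-k}K_0.$$

It follows that $\|\Lambda^{-1/2}(\Re W)\Lambda^{-1/2}\|=O(L^{-1/2})$. Apart from zeros, the eigenvalues of $\Lambda^{-1/2}(\Re\bar H)\Lambda^{-1/2}$ converge to those of $\Sigma^{1/2}(\Re Q)\Sigma^{1/2}$, where $\Sigma=\mathrm{diag}(\rho_k/\ell_k)$. The latter are below one, because

$$\Sigma^{-1}-\Re Q=\begin{bmatrix}2K_0\rho_2/\rho_1&-R\\-R&2K_0\rho_1/\rho_2\end{bmatrix}$$

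has positive diagonal and determinant $K_1(4K_0-K_1)>0$. Hence $\Lambda-\Re\widetilde H\succ0$.

(b) On (5), the objective differs from its expectation by $O(N\sqrt L)$, uniformly over feasible points. Among labellings, the expected log-likelihood is largest at $\sigma$. So it suffices to beat $\sigma$ in expectation by $\Omega(NL)$.

For $t\in[0,1]$, the pair $\mathbf x=t\sigma$, $X=t^2\sigma\sigma^T+(1-t^2)J$ is feasible. Its expected value is

$$NL\big(\text{const}+4\rho_1\rho_2(K_1t-Rt^2)+o(1)\big).$$

When $K_1>4K_0$, this quadratic has its unique maximum at $t=K_1/(2R)<1$, whereas $\sigma$ corresponds to $t=1$. ∎
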